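# The Memory Cost of Median-Unbiased Real-time Traffic Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Unbiased Cleaning sketch of Wu et al. estimates flow sizes in a sliding window so that both the mean and the median of its estimates are unbiased, provided that traffic is evenly spread near the window edge. We study the cost of this property on arbitrary traffic. Call a sketch median-unbiased if the median of any odd number of independent copies is unbiased. For a window of $W$ packets with flow-size vector $f$, we prove that median-unbiased estimation with standard deviation $\varepsilon\|f\|_p$ requires $\Omega(\varepsilon^{-p}\log^{1+p}W)$ bits. Here $p\in(1,2]$ and $\eta>0$ are fixed, and $1\le\varepsilon^{-p}\le W^{1-\eta}$. This exceeds the known sliding-window heavy hitter lower bound by a factor of $\log^{p-1}W$. We also construct the **Symmetric Cleaning sketch (SC sketch)**. Given fully random hash functions, its expected memory matches the lower bound for $p=2$, and matches it up to an additive $O(\log^4W)$ for $p<2$. We obtain corresponding bounds for mean-unbiased sketches whose error has a bounded $q$-th moment, when $1/p+1/q<1$. For $p=2$ the answer is $\Theta(\varepsilon^{-2}\log^3W)$ for every fixed $q>2$.

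**Index Terms**—Network Measurement, Sketches, Sliding Windows, Unbiased Estimation, Lower Bounds.

## 1 Introduction

### 1.1 Background and Motivation

In a fixed window, each row of the Count sketch [2] has a symmetric error when its hash functions are fully random. One can therefore take the median of several rows without introducing bias. The median suppresses large errors, and the absence of bias lets errors cancel when the estimates of many switches are added.

Wu et al. [1] carried this property to sliding windows. Their Unbiased Cleaning sketch (UC sketch) splits time into segments and clears the oldest counters at staggered moments. They show that, with Linear Scaling, its error is symmetric and the median of its estimates is unbiased. Their proofs assume an even packet rate near the window edge, and their construction needs such an assumption. In the basic UC sketch, for example, a burst that expired a quarter of a segment ago is still counted by about a quarter of the estimators.

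It is natural to ask whether the assumption can be removed, and with how much memory. The benchmark is the $\ell_p$ heavy hitter problem in sliding windows. It needs $\Omega(\varepsilon^{-p}\log^2W)$ bits [4], and this is achievable up to a factor $O(\log(1/\varepsilon)+\log\log W)$ [5]. However, a heavy hitter algorithm may ignore every flow far below its error level. An unbiased sketch must account for the expiry of these flows too.

### 1.2 Proposed Solution

We consider two requirements on the estimate $\hat f_x$ of the size of flow $x$. Each must hold for every stream and every query.

- **(S)** The error $\hat f_x-f_x$ is symmetric about zero and has variance at most $\varepsilon^2\|f\|_p^2$.
- **(M$_q$)** $E\hat f_x=f_x$ and $E|\hat f_x-f_x|^q\le(\varepsilon\|f\|_p)^q$, where $q$ is fixed and $1/p+1/q<1$.

Symmetry is equivalent to median-unbiasedness as defined in the abstract (Lemma 1). As in [1], that term refers to the expectation of a sample median.

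Table 1 lists our results. They assume $1\le\varepsilon^{-p}\le W^{1-\eta}$, measure expected memory, and do not charge for random hash functions. The lower bounds apply to all algorithms, linear or not.

**TABLE 1: Memory in Bits**

| Requirement | Lower bound | SC sketch |
|---|---|---|
| (S) or (M$_q$), $p=2$ | $\Omega(\varepsilon^{-2}\log^3W)$ | same order |
| (S), $1<p<2$ | $\Omega(\varepsilon^{-p}\log^{1+p}W)$ | same order, plus $O(\log^4W)$ |
| (M$_q$), $1<p<2$ | $\Omega\big(\varepsilon^{-p}\log^{2+\frac{pq-p-q}{q-2}}W\big)$ | same order, plus $O\big(\log^{4+\frac{2}{q-2}}W\big)$ |

Without unbiasedness, the same accuracy takes $O(\varepsilon^{-p}\log^2W(\log\log W)^3+\log^3W)$ bits (Theorem 6). So for small $\varepsilon$, the extra power of $\log W$ is due to unbiasedness.

The exponent $1+p$ has a simple explanation. Let $\Delta$ be the error level, let $L\approx\log W$, and consider a burst of $\Delta/R$ packets. There are two ways to account for its expiry with symmetric error. One stores its timestamp with probability $1/R$, at an expected cost of $L/R$ bits. The other mixes it into signed counters at every time resolution, at an amortized cost of $L^2/R^2$ bits. Our main lemma shows that no method beats the cheaper of the two by more than a constant factor.

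A window can hold about $\varepsilon^{-p}R^p$ such bursts. The worst case is therefore $R=L$, which costs $\varepsilon^{-p}L^p$ bits. A sketch must pay this for $\Theta(L)$ values of $\Delta$ at once. The SC sketch uses both methods and switches between them at this burst size.

Section 2 reviews related work, Section 3 describes the SC sketch, and Section 4 proves the bounds.

## 2 Related Work

### 2.1 Preliminaries

**Data Stream:** A stream is a sequence of keys from a universe of size at least $2W$. The universe size and the stream length are at most polynomial in $W$, and streams of length $2W$ are allowed.

**Sliding-window Model:** At time $T\ge W$, the window consists of positions $T-W+1,\dots,T$, and $f_x$ is the number of them that hold key $x$. For an interval of the stream, $F_p$ denotes the sum of the $p$-th powers of its flow sizes. It is superadditive over disjoint intervals.

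**Randomness and Memory:** The stream and the query are fixed in advance. A sketch has free access to a random string, which supplies all its coins and fully random hash functions. Its memory is the expected length of its state in bits, maximized over streams and times. Lower bounds on this quantity also bound worst-case memory.

**Conventions:** Throughout, $p\in(1,2]$, $q$ and $\eta>0$ are fixed, $W$ is large, and $1\le\varepsilon^{-p}\le W^{1-\eta}$. Hidden constants depend only on $p,q,\eta$ and the polynomial bounds above. We write $\|Y\|_{L^q}=(E|Y|^q)^{1/q}$. For (S) we set $q=2$ and $\alpha=1$. For (M$_q$) we set $\alpha=q/(q-1)$. In both cases $1\le\alpha<p$.

### 2.2 Sketch-based Algorithms

Larsen, Pagh and Tětek [3] bound the moments of a median of a few Count sketch rows, and Lemma 2 below is a variant of their bounds. Cutting a stream according to its $F_p$ value comes from smooth histograms [7] and difference estimators [8]. Feng, Swartworth and Woodruff [5] save further memory by rounding stored sketches.

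We also use the dyadic Count sketch [9], exact counting of a flow after its detection [10], timestamps for regularly spaced packets of a flow [11], and subtractive dithering [12]. Drawing fresh signs for each time interval is the Column Randomizing of [1]. Our contribution on this side is a combination that keeps the error exactly symmetric and meets the lower bound.

### 2.3 Lower Bounds

Hard streams made of geometrically shrinking parts go back to Datar et al. [6]. Our arrangement of bursts is close to the one in [5]. There, each burst is large enough to be detected, and the proof reduces to Greater-Than with constant advantage. Our bursts lie far below the error level, so we need an information bound for a vanishing advantage.

The $m\times m$ Greater-Than matrix has discrepancy $\Theta(1/\log m)$, which is proved with the Hilbert matrix [15], [16]. Braverman and Weinstein [17] relate discrepancy to information in general. Our Lemma 4 gives the sharper two-term bound needed here. It is modelled on Zygmund's $L\log L$ inequality for conjugate functions [19], and it uses the ternary martingale analogue of the Hilbert transform (see Janson [18]). Its proof is self-contained.

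**TABLE 2: Main Notations**

| Notation | Meaning |
|---|---|
| $L$ | $\lceil\log_2W\rceil$ |
| $R$ | $L^{1/(2-\alpha)}$ |
| $\theta$ | $(p-\alpha)/(2-\alpha)$, so that $L^\theta=R^{p-\alpha}=R^{p-2}L$ |
| $k$ | $C_0\varepsilon^{-p}$, for a large constant $C_0$ |
| $B$ | $L$ if $p=2$, and $\lceil R^2\rceil$ if $p<2$ |
| $H$ | $\lceil\log_2(17B)\rceil+1$ |
| $\Delta,\ \tau$ | a scale, and its detection threshold $\tau=\Delta/R$ |

## 3 The Symmetric Cleaning sketch

The basic version handles $p=2$. The optimized version adds two techniques, *Key Listing* and *Tick Thinning*, for $p<2$. Different components use disjoint parts of the random string, indexed by their type, scale, level and starting position.

### 3.1 Data Structure of Basic SC sketch

**Tables:** A table of width $b$ is a Count sketch with $2\lceil q\rceil+1$ rows of $b$ counters. In each row, an item has a random counter and a random sign, and inserting the item adds the sign to the counter. A lookup returns the median, over the rows, of the sign times the counter.

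**Rounding:** To round an integer $Z$ with an integer step $z$, take $U$ uniform in $\{0,\dots,z-1\}$ from the random string. Store $m=\lfloor(Z+U)/z\rfloor$ and read it back as
$$zm-U+\tfrac{z-1}{2}.\tag{1}$$
The read-back value minus $Z$ equals $\frac{z-1}2-((Z+U)\bmod z)$. Whatever $Z$ is, this error is uniform on the same $z$ points, which are symmetric about zero. To *freeze* a table, we round each counter independently and store each $m$ in $O(\log(2+|m|))$ bits.

**Clocks:** For fixed $1<p\le2$, the $F_p$ value of a stream can be estimated within a factor of 2, with probability $2/3$, in $O(L)$ bits [13], [14]. A clock is the median of $O(L)$ such estimators. It takes $O(L^2)$ bits, and each reading fails with probability at most $W^{-C}$, for any desired constant $C$.

**Scales, Frames and Blocks:** The scales are the powers of two $\Delta$ with $(W/k)^{1/p}\le\Delta\le2^L$. Each scale cuts the stream into *frames*, and each frame into *blocks*. The open frame and the open block each have a clock for their own packets.

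- A frame closes when its clock reaches $k\Delta^p$ or its length reaches $W$. At the largest scale, only the length rule is used.
- A block closes when its clock reaches $k\Delta^p/B$ or its frame closes. The $17B$-th block of a frame closes only with the frame.

**Coarse Tables:** A frame has one table of width $\lceil kH^2\rceil$ for each level $i=0,\dots,H-1$. Level $i$ groups the blocks of the frame into consecutive runs of $2^i$. Its items are pairs (key, run).

**Fine Tables:** A block has one table of width $b_0=\lceil kL^\theta/B\rceil$ for each level $i=0,\dots,L-1$. Level $i$ groups the positions of the block into consecutive runs of $2^i$. Its items are again pairs (key, run).

### 3.2 Operations of Basic SC sketch

**Insertion:** At every scale, a packet updates the two clocks and is inserted into all coarse tables of the open frame. If it is *light*, it is also inserted into all fine tables of the open block. In the basic version every packet is light. The closing rules are then checked.

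**Cleaning:** When a block closes, its fine tables are frozen with step $z=\lceil\Delta/\sqrt L\rceil$. Each scale keeps only its open frame and its latest closed frame, together with their blocks and block boundaries.

**Query:** Let $t=T-W+1$. Select the smallest scale whose kept frames contain position $t$. The largest scale always qualifies. Call the block containing $t$ the *edge block*. Then
$$f_x=c_{\rm all}-c_{\rm light}-c_{\rm heavy}.\tag{2}$$
Here $c_{\rm all}$ counts the packets of $x$ from the start of the edge block to time $T$. The terms $c_{\rm light}$ and $c_{\rm heavy}$ count the light and the remaining packets of $x$ in the edge block before $t$. We estimate each term and combine the estimates as in (2).

- For $c_{\rm all}$, the blocks from the edge block to the end of its frame form a union of runs, at most one per level. We add these coarse lookups. If that frame is closed, we also add the top-level lookup of the open frame.
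- For $c_{\rm light}$, the positions of the edge block before $t$ form a union of runs, at most one per level. We add these fine lookups.
- In the basic version, $c_{\rm heavy}=0$.

A query thus makes at most one lookup in each table.

### 3.3 Optimized Version

**Key Listing:** The open block also has a *detector* and an initially empty list of keys. The detector is a Count sketch of the block's keys, with $O(L)$ rows of width $\lceil32kR^p/B\rceil$. An arriving packet is first inserted into the detector. If the estimate for its key is then at least $2\tau$, the key is listed for the rest of the block. The packet is *heavy* if its key is now listed, and light otherwise.

The list counts the heavy packets of each key exactly. For every block, every key $x$ has an offset $U_x$, uniform in $\{0,\dots,\Delta-1\}$. If $i+U_x$ is a multiple of $\Delta$, then the $i$-th heavy packet of $x$ is stored as a *tick*, consisting of its key and position. When the block closes, the detector and the list are discarded and the ticks remain.

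In the edge block, the number of ticks of $x$ before $t$ is
$$m=\lfloor(c_{\rm heavy}+U_x)/\Delta\rfloor.\tag{3}$$
This also holds for a key that was never listed. For (S), we estimate $c_{\rm heavy}$ by (1), with $z=\Delta$ and $U=U_x$.

**Tick Thinning:** This technique is used only for (M$_q$). When a block closes, consider a listed key with $h$ heavy packets. Let $\pi$ be $\min(1,h/\Delta)^{\alpha-1}$ rounded up to a power of two. With probability $\pi$ we keep the ticks of the key and label them with $\pi$. Otherwise we delete them. In an open block we take $\pi=1$. The estimate of $c_{\rm heavy}$ is the sum of $\Delta/\pi$ over the surviving ticks of $x$ in the edge block before $t$.

## 4 Mathematical Analysis

### 4.1 Proof Sketch

**Unbiasedness:** We call the outcome of all clocks and detectors the *layout*. It determines the frames, the blocks, the heavy packets and the selected scale, and it is independent of all other randomness. Given any layout, the error is a sum of independent terms that are symmetric or have mean zero (Section 4.2).

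**Error and Memory:** With high probability the layout is balanced, which gives the error bound (Section 4.3) and the memory bound (Section 4.4).

**Lower Bound:** After clipping, the answers of any sketch still reveal, in expectation, whether a small burst has expired. We bound the information this requires and sum over the bursts (Section 4.5).

**Robustness:** The lower bound survives a small bias. For $p=2$, it already follows from the unbiasedness of a median of three (Section 4.6).

### 4.2 Proof of Unbiasedness

**Lemma 1.** *Let $\xi$ have a finite mean. The median of $2r+1$ independent copies of $\xi$ has mean zero for every $r\ge0$ if and only if $\xi$ is symmetric about zero.*

*Proof.* Let $Q$ be the quantile function of $\xi$. The mean of the median is a positive multiple of
$$\int_0^{1/2}\big(Q(u)+Q(1-u)\big)\big(u(1-u)\big)^r\,du.$$
Polynomials in $u(1-u)$ are dense in $C[0,1/2]$. So these integrals all vanish exactly when $Q(u)=-Q(1-u)$ almost everywhere, that is, when $\xi$ and $-\xi$ have the same law. □

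**Lemma 2.** *Let a table of width $b$ hold a fixed vector $v$ of item counts. The error of a lookup is symmetric about zero, and for every $u\in[1,2]$ its $L^q$ norm is $O(\|v\|_u/b^{1/u})$. Freezing with step $z$ preserves the symmetry and adds at most $z$ to the norm.*

*Proof.* The error $\xi$ of one row is a sum of the colliding counts with independent signs, so it is symmetric. Rounding adds an independent symmetric term. The rows are independent, so their median is symmetric too.

Apply Jensen's inequality to the signs, and then use $(\sum v_y^2)^{u/2}\le\sum v_y^u$ for the colliding items. Each item collides with probability $1/b$, so
$$E|\xi|^u\le\|v\|_u^u/b.\tag{4}$$
Let $r=\lceil q\rceil+1$ and $\lambda\ge1$. The median error exceeds $\lambda\|v\|_u/b^{1/u}$ in absolute value only if $r$ row errors do. By (4), this has probability at most $4^r\lambda^{-r}$. Since $r>q$, integrating gives the norm bound. Rounding moves each row, and hence the median, by less than $z$. □

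**Theorem 1.** *On every stream, the SC sketch is unbiased. Without Tick Thinning, its error is symmetric about zero.*

*Proof.* Fix any layout. By (2), the error is a signed sum of errors from distinct tables and, in the optimized version, of the tick error. These terms are independent. The table errors are symmetric by Lemma 2.

Without thinning, (3) shows that the tick error is the rounding error of (1), which is symmetric. With thinning, the tick estimate has mean $\Delta\,Em=c_{\rm heavy}$. Averaging over layouts preserves both symmetry and mean zero. □

### 4.3 Variance and Error Bound

Call a layout *good* if every clock reading is within a factor of 2 of the truth and every detector reading is within $\tau$ of the truth.

**Lemma 3.** *The layout is good with probability at least $1-W^{-2q}$. In a good layout:*

*(a) every frame has $F_p\le8k\Delta^p$, and every block has $F_p\le8k\Delta^p/B$;*

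*(b) the selected scale satisfies $\Delta\le4\|f\|_p/k^{1/p}$;*

*(c) in the optimized version, within each block, every listed key has at least $\tau$ packets and every key has at most $3\tau$ light packets;*

*(d) the vector $v$ in any fine table satisfies $\|v\|_2^2/b_0\le24\Delta^2/L$.*

*Proof.* There are polynomially many scales and intervals. By a union bound, all clock readings are correct except with probability $W^{-2q}/2$. Assume that they are.

(a) Consider a frame or block governed by a clock with threshold $\Phi$. We have $\Phi\ge1$ because $k\Delta^p\ge W\ge B$. Without its last packet, it has $F_p\le2\Phi$. One packet raises the $\ell_p$ norm by at most $1\le(2\Phi)^{1/p}$, so $F_p\le8\Phi$. Frames of the largest scale have $F_p\le W^p\le k\Delta^p$.

A block closed by its own clock has $F_p\ge k\Delta^p/(2B)$. By superadditivity, a frame contains at most $16B$ such blocks. Hence the exceptional $17B$-th block never occurs.

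(b) At the smallest scale, the claim follows from $\|f\|_p^p\ge W$. Otherwise, scale $\Delta/2$ did not qualify, so its kept closed frame starts after $t$. That frame lies inside the window and is shorter than $W$, so its clock closed it. Hence $\|f\|_p^p\ge k(\Delta/2)^p/2$.

(c) The detectors are independent of the clocks. By (a), and by (4) with $u=p$, a detector row errs by more than $\tau$ with probability at most $1/4$. With $O(L)$ rows, all detector readings are therefore correct except with probability $W^{-2q}/2$. In that case a key cannot be listed before its count reaches $\tau$, and it is listed once its count reaches $3\tau$.

(d) The vector $v$ splits the light counts of the block among runs, so $\|v\|_p^p\le8k\Delta^p/B$. Moreover, $\|v\|_2^2\le(3\tau)^{2-p}\|v\|_p^p$. This follows from (c) when $p<2$ and is trivial when $p=2$. Thus $\|v\|_2^2\le24kR^{p-2}\Delta^2/B$. Finally, $b_0\ge kR^{p-2}L/B$. □

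**Theorem 2.** *For a sufficiently large constant $C_0$, the SC sketch satisfies $\|\hat f_x-f_x\|_{L^q}\le\varepsilon\|f\|_p$.*

*Proof.* Fix a good layout. We bound the three error terms at the selected scale.

*Coarse tables.* Each holds a vector of $\ell_p$ norm at most $(8k)^{1/p}\Delta$. By Lemma 2 with $u=p$, each lookup has error norm $O(\Delta/H)$. There are at most $H+1$ lookups, so they contribute $O(\Delta)$.

*Fine tables.* Every scale is at least a fixed positive power of $W$, so $z\le2\Delta/\sqrt L$. By Lemma 2 with $u=2$ and Lemma 3(d), each lookup has error norm $O(\Delta/\sqrt L)$. For independent symmetric variables $Y_i$ and $q\ge2$, the Khintchine and Minkowski inequalities give
$$\Big\|\sum Y_i\Big\|_{L^q}^2=O\Big(\sum\|Y_i\|_{L^q}^2\Big).$$
There are at most $L$ lookups, so they contribute $O(\Delta)$.

*Ticks.* Without thinning, or when $\pi=1$, the error is at most $\Delta$. With thinning, an unlisted key has error zero. In the remaining case $0<h<\Delta$. The estimate is then $\Delta/\pi$ with probability at most $\pi h/\Delta$, and zero otherwise. Since $(\alpha-1)(q-1)=1$, its $q$-th moment is at most
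$$(h/\Delta)\,\pi^{1-q}\Delta^q\le\Delta^q.$$
As $c_{\rm heavy}<\Delta$, the error norm is at most $2\Delta$.

By Lemma 3(b), the total error norm in a good layout is $O(\|f\|_p/k^{1/p})$.

In an arbitrary layout, each of the $O(L)$ terms has error norm $O(W)$, so the total is at most $W^2$. Layouts that are not good therefore add at most $1$ to the $q$-th moment. Since $\|f\|_p/k^{1/p}\ge1$, the overall norm is $O(\|f\|_p/k^{1/p})$. The hidden constant does not depend on $C_0$, which proves the theorem. □

### 4.4 Memory

**Theorem 3.** *The expected memory of the SC sketch is $O(\varepsilon^{-p}L^{2+\theta}+BL^2)$ bits.*

*Proof.* There are at most $L+1$ scales. We show that in a good layout each takes $O(kL^{1+\theta}+BL)$ expected bits. A scale keeps at most $34B$ blocks, and $B\ge L$.

*Clocks and boundaries.* These take $O(L^2+BL)$ bits.

*Coarse tables.* These take $O(kH^3L)$ bits, which is within the bound because $H=O(\log L)$ and $\theta>0$.

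*Fine tables.* Those of the open block take $O(b_0L^2)$ bits. In a closed block, Lemma 3(d) shows that a counter $Z$ satisfies $EZ^2=\|v\|_2^2/b_0\le24z^2$. A frozen counter therefore takes $O(1)$ expected bits. All fine tables together take $O(b_0BL)=O(kL^{1+\theta}+BL)$ bits.

*Detector and list.* At most $8kR^p/B$ keys are listed, by Lemma 3(a) and (c). Here $B\ge R^2$, so the detector and the list take $O(kR^{p-2}L^2+L^2)=O(kL^{1+\theta}+L^2)$ bits.

*Ticks.* Consider a listed key with $c\ge\tau$ packets in a block, of which $h\le c$ are heavy. In a closed block, its expected number of ticks is
$$\pi h/\Delta\le2(c/\Delta)^\alpha\le2R^{p-\alpha}(c/\Delta)^p=2L^\theta(c/\Delta)^p,$$
where $\pi=1$ for (S). By Lemma 3(a), a closed block has at most $16kL^\theta/B$ expected ticks. In the open block, $h/\Delta\le R^{p-1}(c/\Delta)^p$, which sums to $O(k)$. Each tick takes $O(L)$ bits, so the ticks take $O(kL^{1+\theta})$ bits in total.

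In any layout the state has at most $W^2$ bits, so layouts that are not good add $O(1)$ to the expectation. □

Theorems 1–3 give the last column of Table 1. Indeed, $\theta=p-1$ for (S), and $\theta=(pq-p-q)/(q-2)$ for (M$_q$). For $p=2$ we have $\theta=1$ and $BL^2=L^3$.

### 4.5 Lower Bound

We first bound the information needed to compare a hidden position with a queried one, in expectation. Identify $\{0,1,2\}^d$ with $\{0,\dots,3^d-1\}$, with the most significant digit first. Information is measured in nats.

**Lemma 4.** *Let $s$ be uniform on $\{0,1,2\}^d$, let $M$ be jointly distributed with $s$, and let $\gamma,A>0$. For each $t\in\{0,1,2\}^d$, let $g_t$ be a function of $M$ with $|g_t|\le A$. Suppose that for every $t$ and every value of $s$,*
$$E[g_t^2\mid s]\le2,\qquad\big|E[g_t\mid s]-\gamma\mathbf 1[s\ge t]\big|\le\gamma/12.$$
*Then $I=I(s;M)$ satisfies $\gamma^2d^2\le1728\,I\,(1+4A^2I)$. In particular,*
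$$I=\Omega\big(\min(\gamma^2d^2,\ \gamma d/A)\big).$$

*Proof.* For a prefix $v$, let $G(v)$ be the average of $g_t$ over all $t$ that extend $v$. For $i\in\{1,\dots,d\}$, write $v=s_1\cdots s_{i-1}$. For $j\in\{0,1,2\}$ define
$$y_j=G(vj)-G(v),\qquad w_j=\Pr[s_i=j\mid M,v],$$
and set
$$V_i=\tfrac13\sum_jy_j^2,\qquad\delta_i=\sum_j\big|w_j-\tfrac13\big|.$$
Since $\sum_jy_j=0$, we have $|y_j|\le\sqrt{2V_i}$ and $|y_j-y_{j'}|\le\sqrt{6V_i}$.

Put $V=\sum_iEV_i$ and $D=\sum_iE\delta_i^2$. By the chain rule, the expected Kullback–Leibler divergences of $w$ from the uniform law sum to $I$. Pinsker's inequality and Cauchy–Schwarz then give
$$D\le2I,\qquad\sum_iE\big[\delta_i\sqrt{V_i}\big]\le\sqrt{DV}.\tag{5}$$

*Step 1: a lower bound on $DV$.* We compare the two branches that $s$ does not take. With digits taken modulo 3, let
$$Z_i=y_{s_i-1}-y_{s_i+1}=G\big(v(s_i-1)\big)-G\big(v(s_i+1)\big).$$
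For $j\ne s_i$, the extensions of $vj$ are all smaller than $s$ if $j<s_i$, and all larger if $j>s_i$. Hence $E[Z_i\mid s]$ is within $\gamma/6$ of $0$, $\gamma$ and $0$ when $s_i=0$, $1$ and $2$, respectively. It follows that $EZ_i\ge\gamma/3-\gamma/6=\gamma/6$.

On the other hand, the three possible values of $Z_i$ sum to zero, so
$$E[Z_i\mid M,v]=\sum_j\big(w_j-\tfrac13\big)(y_{j-1}-y_{j+1})\le\delta_i\sqrt{6V_i}.$$
Summing over $i$ and using (5), we get
$$\gamma d/6\le\sqrt{6DV}.\tag{6}$$

*Step 2: an upper bound on $V$.* We have $G(vj)^2-G(v)^2=y_j\big(G(vj)+G(v)\big)$. The uniform average of this quantity over $j$ is $V_i$, and its absolute value is at most $2A\sqrt{2V_i}$. Therefore
$$E\big[G(vs_i)^2-G(v)^2\mid M,v\big]\ge V_i-2A\delta_i\sqrt{2V_i}.$$
Take expectations and sum over $i$. The left side telescopes to at most $Eg_s^2\le2$. By (5),
$$2\ge V-2A\sqrt{2DV}\ge V/2-4A^2D.$$
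Thus $V\le4+8A^2D$. Substituting this into (6) and using $D\le2I$ proves the lemma. □

**Theorem 4.** *Fix $p\in(1,2]$ and $\eta>0$, and let $1\le\varepsilon^{-p}\le W^{1-\eta}$. Every sketch satisfying (S) or (M$_q$) has expected memory $\Omega(\varepsilon^{-p}L^{2+\theta})$, with the corresponding value of $\theta$.*

*Proof.* **The stream.** Let
$$N=\lceil(R/\varepsilon)^p\rceil,\qquad\gamma=\frac1{\varepsilon(3N)^{1/p}}.$$
Since $\varepsilon\le R$, we have $1/(6R)\le\gamma\le1/R$. Let $d$ be the largest integer with $6^d\le\frac12(W/N)^{1-1/p}$. As $W/N\ge W^{\eta/2}$, we have $d=\Theta(L)$. For $j=0,\dots,d-1$, put $a_j=2^j\lceil(W/N)^{1/p}\rceil$.

There are $N$ test keys of each class $j$. A key of class $j$ owns a slot of $3^d$ consecutive cells, each of $a_j$ positions. The slots are laid out from position 1, in order of decreasing class. Their total length is at most $N6^da_0\le W$.

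Each test key $x$ independently chooses a uniform cell $s_x\in\{0,\dots,3^d-1\}$ of its slot and fills that cell. Every other position $i\le2W$ holds the filler key $i\bmod W$. Filler keys are distinct from test keys, so at most $2W$ keys are used.

**The queries.** Let $M$ consist of the random string and the state at time $W$. Fix a test key $x$ of class $j$ and a cell $t$ of its slot. Query $x$ at the moment when the window begins at the first position of that cell. All packets after time $W$ are fixed, so the answer is a function of $M$. The true size is $a_j\mathbf 1[s_x\ge t]$.

This window contains each filler key at most once, and it contains no test key of class above $j$. Hence
$$\|f\|_p^p\le W+N\sum_{i\le j}a_i^p\le3Na_j^p,$$
that is, $\varepsilon\|f\|_p\le a_j/\gamma$. Let $X_t$ be the answer multiplied by $\gamma/a_j$. For each fixed stream,
$$X_t=\mu+\xi,\qquad\mu=\gamma\mathbf 1[s_x\ge t],\qquad E\xi=0,\qquad\|\xi\|_{L^q}\le1.$$

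**Clipping.** Let $\psi$ clip its argument to $[-A,A]$, and put $g_t=\psi(X_t)$. For each fixed stream, $Eg_t^2\le1+\gamma^2\le2$. We choose $A$ so that also $|Eg_t-\mu|\le\gamma/16$.

- For (S), take $A=5$. Symmetry gives $E\psi(\xi)=0$. The difference $\psi(\mu+\xi)-\psi(\xi)$ lies in $[0,\mu]$, and it equals $\mu$ when $|\xi|\le4$. By Chebyshev's inequality, this event has probability at least $15/16$.
- For (M$_q$), take $A=(2^{q+4}/\gamma)^{1/(q-1)}$. Then $E|X_t-\psi(X_t)|\le E|X_t|^q/A^{q-1}\le2^q/A^{q-1}=\gamma/16$.

In both cases $A=O(\gamma^{1-\alpha})$. Averaging over the cells of the other keys gives the hypotheses of Lemma 4. Since $R^{2-\alpha}=L$, that lemma yields
$$I(s_x;M)=\Omega\big(\min(L^2/R^2,\ L/R^\alpha)\big)=\Omega(L^2/R^2).$$

**Summation.** The $Nd$ chosen cells are independent of each other and of the random string. So $\sum_xI(s_x;M)$ is at most the entropy of the state. A bit string of expected length $S$ has entropy $O(S+1)$. Therefore the memory $S$ satisfies
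$$S+1=\Omega(NdL^2/R^2)=\Omega(\varepsilon^{-p}R^{p-2}L^3)=\Omega(\varepsilon^{-p}L^{2+\theta}).\qquad\square$$

### 4.6 Analysis of Robustness

Theorem 4 does not depend on exact unbiasedness. Suppose that the requirement holds only for $\hat f_x-\beta$, where the number $\beta$ may depend on the stream and the query, and $|\beta|\le\varepsilon\|f\|_p/(300R)$. Then $X_t$, and hence $g_t$, moves by at most $\gamma/50$. Since $1/16+1/50<1/12$, and $Eg_t^2\le2$ still holds, Lemma 4 applies as before. For (S), the lower bound thus tolerates an offset of order $\varepsilon\|f\|_p/\log W$.

For $p=2$, a single median already forces the full cost.

**Theorem 5.** *Let $1\le\varepsilon^{-2}\le W^{1-\eta}$. Suppose that, on every stream, a sketch has mean squared error at most $\varepsilon^2\|f\|_2^2$ and the median of three independent copies is unbiased. Then its expected memory is $\Omega(\varepsilon^{-2}\log^3W)$.*

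*Proof.* Let $\xi_1,\xi_2,\xi_3$ be the errors of the copies. At least two of them are as large in absolute value as their median. The fourth moment of the median is therefore at most $\sum_{i<j}E\xi_i^2\xi_j^2\le3\varepsilon^4\|f\|_2^4$, a bound due to [3]. So the three copies together satisfy (M$_4$) with accuracy $3^{1/4}\varepsilon$. The proof of Theorem 4 applies, because the only upper bound it needs on the accuracy parameter is $R$. □

Finally, we show that the accuracy guarantee alone is cheaper.

**Theorem 6.** *Fix $p\in(1,2]$ and $q\ge2$, and let $1\le\varepsilon^{-p}\le W^{1-\eta}$. If no unbiasedness is required, $\|\hat f_x-f_x\|_{L^q}\le\varepsilon\|f\|_p$ is achievable with $O(\varepsilon^{-p}L^2\log^3L+L^3)$ expected bits.*

*Proof.* Use the SC sketch with Key Listing, also for $p=2$. Set $R=1$ and $B=L$, and use neither thinning nor fine tables. Estimate $c_{\rm light}$ by zero. Lemma 3(a)–(c) hold as before, now with $\tau=\Delta$. In a good layout the omitted term is at most $3\Delta$, so the proof of Theorem 2 goes through.

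Per scale, the coarse tables take $O(kL\log^3L)$ bits. The clocks, boundaries, detector and list take $O(kL+L^2)$ bits. A listed key with $c\ge\Delta$ packets has at most $c/\Delta\le(c/\Delta)^p$ expected ticks, so the ticks take $O(kL)$ bits. Summing over the scales proves the theorem. □

## 5 Conclusion

The median-unbiasedness of the UC sketch can be achieved on arbitrary traffic. In the model of Section 2.1, its cost is $\Theta(\varepsilon^{-p}\log^{1+p}W)$ expected bits. This holds throughout $1\le\varepsilon^{-2}\le W^{1-\eta}$ when $p=2$, and for $\log^{3-p}W\le\varepsilon^{-p}\le W^{1-\eta}$ when $1<p<2$. Unbiasedness together with a moment bound beyond the conjugate exponent of $p$ also costs an extra power of $\log W$, which Table 1 gives exactly.

Our results are asymptotic, and we have not evaluated the SC sketch experimentally. We leave open whether its additive term for $p<2$ can be removed, and whether exact symmetry is possible in the same memory with worst-case space and short hash seeds.
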